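# When Axioms Choose the Predictor: Fair Regression as a Restricted Bargaining Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximin relative improvement is justified by the Kalai–Smorodinsky axioms, whose uniqueness theorem ranges over all convex bargaining sets. We ask whether the axioms still determine the predictor when every problem is a least-squares regression and function classes grow only by adding features. For two groups they do exactly when the groups' feature covariances may be non-proportional, and an arbitrarily small allowance suffices. We assume neither continuity nor that the choice depends only on the risk set. Nash's axioms, in contrast, admit a continuum of rules whatever the allowance. Roth's impossibility theorem fails under a shared covariance, returns under any shift for four or more groups, and has a nontrivial threshold for three.

## 1. Introduction

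A predictor shared by several groups settles a conflict among them, and one would like the settlement to follow from a few principles. Han, Banerjee and Sun (2026) supply such principles. They identify maximin relative improvement with the Kalai–Smorodinsky (KS) solution, restate the bargaining axioms for function classes, and advise practitioners to select a criterion by selecting axioms. Does this advice determine a predictor for someone who only fits linear models?

The classical theorems do not say. Their proofs compare a problem with polygonal bargaining sets, whereas least-squares frontiers are strictly curved. They also assume *welfarism*: the outcome depends only on the feasible utilities and the disagreement point. A learning method can inspect more, including the feature covariances.

The difference matters. Take two groups with identity covariance and coefficients $(1,0)$ and $(0,2)$. Maximin relative improvement gives them relative improvements $(44\%,44\%)$. The maximin effect of Meinshausen and Bühlmann (2015) gives $(80\%,20\%)$. On problems with a shared covariance, both methods turn out to satisfy all four KS axioms.

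We make three contributions.

1. **A characterization within regression.** For two groups, the KS axioms force maximin relative improvement as soon as any covariance shift is admitted (Theorem 3.2), and not otherwise (Theorem 3.1). The conclusion is stable under small violations of monotonicity.
2. **The reach of Roth's impossibility.** Any shift triggers it for four or more groups. Three groups tolerate a positive but finite amount (Theorem 3.4).
3. **A separation from the Nash solution.** Nash's axioms leave a continuum of rules, even with unrestricted shift and a no-harm requirement (Theorem 3.5).

## 2. Problem Formulation

There are $m\ge2$ groups. A *problem* $P$ consists of a finite-dimensional space $V$ of linear predictors and, for each group $g$, a positive definite form $\Sigma_g$ and an optimum $\beta_g\in V\setminus\{0\}$. Write $\Sigma[v]=\Sigma(v,v)$. Under squared loss and the baseline $0$, the gain, potential gain and relative improvement are

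$$u_g(\theta)=R_g(0)-R_g(\theta)=A_g-\Sigma_g[\theta-\beta_g],\qquad A_g=\Sigma_g[\beta_g],\qquad \rho_g=u_g/A_g .$$

Every problem arises from a Gaussian linear model with feature covariances $\Sigma_g$. Dropping features restricts the gains to a subspace $V'$. This gives a problem $P|V'$ provided all potential gains remain positive, and we consider only such subspaces. Let $\theta_{\rm RI}(P)$ maximize $\min_g\rho_g$, with value $k(P)$. The maximizer is unique by strict concavity.

**Covariance Shift.** For $1<\kappa\le\infty$, let $\mathcal D_\kappa$ contain the problems in which, for all $g,h$, the ratio $\Sigma_h[v]/\Sigma_g[v]$ varies over $v\ne0$ by a factor less than $\kappa$. Let $\mathcal D_1$ contain those in which these ratios are constant. Each domain is closed under restriction.

**Rules and Axioms.** A *rule* $\phi$ selects $\phi(P)\in V$ for each problem in its domain. It commutes with linear isomorphisms, so it does not depend on how the class is parametrized. We use the following axioms.

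- **Pareto Optimality (PO).** $\phi(P)$ is Pareto optimal.
- **Symmetry (SYM).** Relabeling the groups does not change $\phi(P)$.
- **Scale Invariance (SI).** Multiplying any $u_g$ by a positive constant does not change $\phi(P)$.
- **Individual Monotonicity (IM).** If $\beta_h\in V'$ for all $h\neq g$, then $u_g(\phi(P))\ge u_g(\phi(P|V'))$.
- **Restricted Monotonicity (RM).** If $V'$ contains every $\beta_h$, this inequality holds for every $g$.
- **Independence of Irrelevant Alternatives (IIA).** If $\phi(P)\in V'$, then $\phi(P|V')=\phi(P)$.

Apart from (RM), which is weaker than (IM), these are the function-class axioms of Han et al. In words, (IM) says that adding features which lower no other group's optimal risk cannot hurt group $g$. A rule *does no harm* if its gains are always nonnegative.

### 2.1. Related Work

**Axiomatic Bargaining.** On convex bargaining sets, (PO), (SYM) and (SI) characterize the Nash solution together with (IIA) (Nash, 1950), and the two-player KS solution together with (IM) (Kalai and Smorodinsky, 1975). Computing ideal points over the whole feasible set, as here, goes back to Kalai and Rosenthal (1978). Roth (1979) showed that efficiency, symmetry and monotonicity conflict for three or more players, and Imai (1983) responded with a leximin characterization.

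**Bargaining Without Welfarism.** Roemer (1988) argued that bargaining axioms should be imposed on the underlying environment, where they are much weaker. The closest precedent for our question is de Clippel (2009). For economies with lotteries, he recovers Nash's theorem for rules that ignore preferences over infeasible outcomes, and the KS theorem exactly when there may be several goods. Our rules also ignore infeasible predictors, yet in regression it is Nash's theorem that fails.

**Axioms in Learning.** Baek and Farias (2021) bring bargaining axioms to exploration, and Ge et al. (2024) re-examine voting axioms for linear reward models. To our knowledge, the bargaining characterizations have not been examined on regression problems.

## 3. Axiomatic Characterization in Regression

Table 1 summarizes the results. All proofs are in Appendix A.

*Table 1. Rules on $\mathcal D_\kappa$ satisfying (PO), (SYM) and further axioms.*

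| Further axioms | Groups | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| SI, IM | $m=2$ | not unique | only $\theta_{\rm RI}$ |
| RM | $m=3$ | exist | exist for $\kappa\le2/\sqrt3$, none for large $\kappa$ |
| RM | $m\ge4$ | exist | none |
| SI, IIA | $m\ge2$ | a continuum | a continuum |

### 3.1. Shared Covariance

On $\mathcal D_1$ the groups share one geometry. Let $\phi_{\rm ME}(P)$ be the point of $\mathrm{conv}\{\beta_1,\dots,\beta_m\}$ nearest the origin. This is the maximin effect, computed after rescaling the losses so that the covariances coincide.

**Theorem 3.1 (All axioms at once).** *For every $m$, the rule $\phi_{\rm ME}$ on $\mathcal D_1$ satisfies (PO), (SYM), (SI), (IM) and (IIA), and does no harm.*

On general convex sets these axioms are incompatible even for two players. Here the covariance supplies a common unit of gain, so (SI) places no limit on comparisons between groups.

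### 3.2. Covariance Shift: $m=2$ Case

One might expect a nearly common unit to serve as well. It does not.

**Theorem 3.2 (Uniqueness under any shift).** *Let $m=2$ and $1<\kappa\le\infty$. A rule on $\mathcal D_\kappa$ satisfies (PO), (SYM), (SI) and (IM) if and only if it is $\theta_{\rm RI}$.*

The proof deforms a problem into a symmetric one while holding $k$ fixed. Two problems at distance $\varepsilon$ on this path can be realized as two feature sets in a single regression with almost the same shift. Applying (IM) to both shows that a group's shortfall from $k$ shrinks at most by a factor $1-O(\varepsilon)$. A shortfall would therefore survive to the symmetric problem, where it is impossible.

The argument is also quantitative. Call $P$ *generic* if $\theta_{\rm RI}(P),\beta_1,\beta_2$ are linearly independent. Let (IM$_\nu$) be (IM) with $\nu A_g(P)$ subtracted from the right-hand side.

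**Proposition 3.3 (Stability).** *Let $m=2$, $\kappa>1$, and let $P\in\mathcal D_\kappa$ be generic. There are $C_0,\nu_0>0$ such that, for $0\le\nu\le\nu_0$, every rule on $\mathcal D_\kappa$ satisfying (PO), (SYM), (SI) and (IM$_\nu$) has*
$$\min_g\rho_g(\phi(P))\ge k(P)-C_0\sqrt\nu .$$

### 3.3. Covariance Shift: $m>2$ Case

Let $\kappa_m$ be the supremum of those $\kappa\ge1$ for which some rule on $\mathcal D_\kappa$ satisfies (PO), (SYM) and (RM).

**Theorem 3.4 (Threshold for impossibility).** *We have $\kappa_m=1$ for $m\ge4$, and $2/\sqrt3\le\kappa_3<\infty$.*

Thus, with four or more groups and any admitted shift, every efficient symmetric method sometimes hurts a group by using features that change nobody's optimal risk.

### 3.4. Comparison with the Nash Solution

For $|\gamma|\le1/m$, put $\psi_g(\theta)=u_g(\theta)+\gamma\Sigma_g[\theta]$. If the baseline is Pareto optimal, set $\phi_\gamma(P)=0$. Otherwise let $\phi_\gamma(P)$ solve

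$$\sum_g\frac{\Sigma_g(\beta_g-\theta,\cdot)}{\psi_g(\theta)}=0,\qquad \psi_g(\theta)>0\ \text{ for all } g.\tag{1}$$

This is least squares with self-consistent group weights $1/\psi_g$. The case $\gamma=0$ is the Nash solution.

**Theorem 3.5 (A continuum of rules).** *Each $\phi_\gamma$ is well defined on $\mathcal D_\infty$, satisfies (PO), (SYM), (SI) and (IIA), and does no harm. These rules are pairwise distinct already on $\mathcal D_1$.*

## 4. Discussion

Whether axioms select a fairness criterion depends on the problems to which they are applied. For two-group regression with unequal covariances, the setting of the experiments of Han et al., the axioms behind relative improvement determine the predictor and those behind the Nash solution do not. This argument for relative improvement is invisible on general convex sets, where both characterizations hold.

Several cases remain open. We do not determine $\kappa_3$, and the rule proving its lower bound is artificial. We also do not settle whether three groups admit a rule with the full axiom (IM) under small positive shift, or whether Imai's characterization holds on $\mathcal D_\kappa$ for $\kappa>1$.

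## References

- Baek, J. and Farias, V. F. (2021). Fair exploration via axiomatic bargaining. arXiv:2106.02553.
- de Clippel, G. (2009). Axiomatic bargaining on economic environments with lotteries. Working paper, Brown University.
- Ge, L., Halpern, D., Micha, E., Procaccia, A. D., Shapira, I., Vorobeychik, Y. and Wu, J. (2024). Axioms for AI alignment from human feedback. arXiv:2405.14758.
- Han, J., Banerjee, M. and Sun, Y. (2026). Maximin relative improvement: Fair learning as a bargaining problem. arXiv:2602.04155.
- Imai, H. (1983). Individual monotonicity and lexicographic maxmin solution. *Econometrica* 51, 389–401.
- Kalai, E. and Rosenthal, R. W. (1978). Arbitration of two-party disputes under ignorance. *Int. J. Game Theory* 7, 65–72.
- Kalai, E. and Smorodinsky, M. (1975). Other solutions to Nash's bargaining problem. *Econometrica* 43, 513–518.
- Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist.* 43, 1801–1830.
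- Nash, J. (1950). The bargaining problem. *Econometrica* 18, 155–162.
- Negishi, T. (1960). Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica* 12, 92–97.
- Roemer, J. E. (1988). Axiomatic bargaining theory on economic environments. *J. Econ. Theory* 45, 1–31.
- Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 520–534.
- Roth, A. E. (1979). An impossibility result concerning $n$-person bargaining games. *Int. J. Game Theory* 8, 129–132.

## A. Proof of Theoretical Results

By strict concavity and separation, $\theta$ is Pareto optimal exactly when $\sum_g\lambda_g\Sigma_g(\beta_g-\theta,\cdot)=0$ for some probability vector $\lambda$, called *weights* of $\theta$. In that case

$$\sum_g\lambda_gu_g(y)=\sum_g\lambda_gu_g(\theta)-\sum_g\lambda_g\Sigma_g[y-\theta]\qquad\text{for all }y.\tag{2}$$

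In particular, a point that gives every group at least as much as a Pareto optimal point equals that point. Also, (SYM) forces $\phi(P)$ to be fixed by every linear automorphism that permutes the gain functions.

### A.1. Shared Covariance

**Proof of Theorem 3.1.** (SYM) and (SI) are immediate, so assume $\Sigma_g=\Sigma$ for all $g$. By Theorem 1 of Meinshausen and Bühlmann (2015), the minimum-norm point $\theta$ of $H=\mathrm{conv}\{\beta_g\}$ maximizes $\min_gu_g$. The maximizer is unique, which gives (PO) and (IIA). Comparison with $0$ gives no harm.

Minimality of the norm gives $\Sigma(\beta_g,\theta)\ge\Sigma[\theta]$. Hence $u_g(\theta)\ge\Sigma[\theta]$, with equality if $\beta_g$ has a positive coefficient in a convex representation of $\theta$.

Now let $V'$ contain $\beta_h$ for $h\ne g$, and let $\theta'=\phi_{\rm ME}(P|V')$. The convex hull for $P|V'$ is the orthogonal projection of $H$, so $\Sigma[\theta']\le\Sigma[\theta]$. If group $g$ has a positive coefficient in $\theta'$, then $u_g(\theta')=\Sigma[\theta']\le u_g(\theta)$. Otherwise $\theta'\in H$, so $\theta'=\theta$. This proves (IM). ∎

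### A.2. Covariance Shift: $m=2$ Case

We may assume $\kappa<\infty$, since every problem lies in some such domain. Fix $k\in(0,1)$, and let $V=\mathbb R^3$ with a fixed basis $\theta,\beta_1,\beta_2$. Put $r_g=\beta_g-\theta$.

Let $\mathcal N$ be the set of problems $(\Sigma_1,\Sigma_2)\in\mathcal D_\kappa$ on $V$ with optima $\beta_1,\beta_2$ such that
$$A_1=A_2=1,\qquad u_1(\theta)=u_2(\theta)=k,\qquad \theta\text{ is Pareto optimal}.$$
Distances between problems are measured in a fixed norm on pairs of forms. Let $J$ fix $\theta$ and exchange $\beta_1,\beta_2$. The *mirror* of a pair is $(\Sigma_2\circ J,\Sigma_1\circ J)$, and a pair equal to its mirror is *symmetric*.

**Lemma A.1 (Deformation).** *Every problem in $\mathcal N$ is joined to a symmetric one by a path of finite length in $\mathcal N$.*

*Proof.* Both weights of $\theta$ are positive, since $\theta\neq\beta_1,\beta_2$. Absorb them into the forms. Up to rescaling each form, the conditions defining $\mathcal N$ become the shift bound and the linear equations

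$$\Sigma_1(r_1,\cdot)+\Sigma_2(r_2,\cdot)=0,\tag{3}$$
$$d_g:=\Sigma_g[r_g]-(1-k)\Sigma_g[\beta_g]=0\qquad(g=1,2).$$

For $\omega>0$ put $I_\omega=(\omega/\sqrt\kappa,\omega\sqrt\kappa)$. Let $\Gamma_\omega$ be the convex cone of positive definite pairs that satisfy (3) and have all ratios $\Sigma_2[v]/\Sigma_1[v]$ in $I_\omega$.

This cone is nonempty. Take distinct $\sigma,\sigma'\in I_\omega$ and coordinates in which $r_1=(\sigma,\sigma',0)$, $r_2=(-1,-1,0)$ and $\theta=(0,0,1)$. Then $(I,\mathrm{diag}(\sigma,\sigma',\sigma))\in\Gamma_\omega$.

The convex set $d(\Gamma_\omega)\subset\mathbb R^2$ is open. Indeed, let $\ell_0$ vanish on $r_1,r_2$ with $\ell_0(\theta)=1$. Adding $\tau\ell_0^2$ to $\Sigma_g$ preserves (3) and changes $d_g$ by $-(1-k)\tau$.

We claim that $\Omega=\{\omega:0\in d(\Gamma_\omega)\}$ is an interval. Call $(\ell^2,\sigma\ell^2)$ a *block* if $\ell$ is a linear functional with $\ell(r_1)+\sigma\ell(r_2)=0$. By simultaneous diagonalization, each member of $\Gamma_\omega$ is a sum of blocks with $\sigma\in I_\omega$. Conversely, $\Gamma_\omega$ is closed under adding arbitrarily large multiples of such blocks. By separation and openness, $\omega\notin\Omega$ exactly when some $\alpha\ne0$ has $\alpha\cdot d\ge0$ on all blocks with $\sigma\in I_\omega$.

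A block with $\ell(\theta)=t$ and $\ell(r_1)=z$ has
$$d_1=z^2-(1-k)(t+z)^2,\qquad d_2=kz^2/\sigma+2(1-k)tz-(1-k)\sigma t^2 .$$
Here $d_1$ does not depend on $\sigma$, and $d_2$ is nonincreasing in $\sigma$. So an $\alpha$ that excludes $\omega$ also excludes every larger value if $\alpha_2\le0$, and every smaller value if $\alpha_2\ge0$. The claim follows.

Put $\mathcal K_\omega=\Gamma_\omega\cap\{d=0\}$. The given problem lies in some $\mathcal K_\omega$ and its mirror lies in $\mathcal K_{1/\omega}$, so $1\in\Omega$. Averaging a member of $\mathcal K_1$ with its mirror gives a symmetric pair.

Each $\mathcal K_\omega$ is convex, and each of its members lies in $\mathcal K_{\omega'}$ for all $\omega'$ near $\omega$. Since $\Omega$ is connected, a polygonal path in $\bigcup_\omega\mathcal K_\omega$ joins the given pair to the symmetric one. Rescaling along it to $A_1=A_2=1$ gives the required path. ∎

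Now fix a rule satisfying (PO), (SYM), (SI) and (IM$_\nu$), and write $U_g(P)=u_g(\phi(P))$.

**Lemma A.2 (Propagation of a shortfall).** *For each compact $K\subset\mathcal N$ there is $C\ge2$, independent of the rule and of $\nu$, with the following property. If $P,P'\in K$ are at distance at most $\varepsilon$ and $0<C\varepsilon\le\delta\le1/C$, then*
$$U_1(P')\le k-\delta\quad\Longrightarrow\quad U_1(P)\le k-(1-C\varepsilon)\delta+C\nu .$$

*Proof.* Primes on forms and gains refer to $P'$. Implied constants depend only on $K$, and $C$ is chosen large compared with them. Put $s=\varepsilon\delta$ and $c=1-s$.

**A joint regression.** Set $(G_1,H_1)=(\Sigma_1,\Sigma_1')$ and $(G_2,H_2)=(\Sigma_2',\Sigma_2)$, and let $E_g=G_g-H_g$. Membership in $\mathcal N$ gives $E_g[\beta_g]=E_g[r_g]=0$.

Take a basis whose first vector is $\beta_g$ and whose last is $r_g$. Let $D_g$ be the upper triangular part of $E_g$ in this basis, with the diagonal halved. Then
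$$D_g+D_g^\top=E_g,\qquad D_g(\cdot,\beta_g)=0,\qquad D_g(r_g,\cdot)=0,\qquad \|D_g\|=O(\varepsilon).\tag{4}$$

For $(v,v')\in V\oplus V$, write $y=v+v'$, $x_1=v'$ and $x_2=v$. Define $\widetilde P$ by the forms
$$\widetilde\Sigma_g[(v,v')]=c\,G_g[y]-2c\,D_g(y,x_g)+s\,H_g[x_g]$$
and the optima $\widetilde\beta_1=(0,\beta_1)$, $\widetilde\beta_2=(\beta_2,0)$.

In the coordinates $y$ and $w=\sqrt s\,v$, the form $\widetilde\Sigma_g$ differs from $\Sigma_g[y]+\Sigma_g[w]$ by a form of norm $O(\varepsilon/\sqrt s+\sqrt s)=O(C^{-1/2})$. Positive definiteness and the shift bound are open conditions, and $K$ is compact. Hence $\widetilde P\in\mathcal D_\kappa$ for large $C$.

When $x_g=y$ the form equals $H_g[y]$. Thus $\widetilde A_g=1$ and
$$\widetilde u_g=1-c\,G_g[y-\beta_g]+2c\,D_g(y-\beta_g,x_g-\beta_g)-s\,H_g[x_g-\beta_g].\tag{5}$$
By (4), the gains are $(cu_1,u_2)$ on $V\oplus0$ and $(u_1',cu_2')$ on $0\oplus V$. The first subspace contains $\widetilde\beta_2$ and the second contains $\widetilde\beta_1$. Therefore (SI) and (IM$_\nu$) give
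$$U_1(\widetilde P)\ge c\,U_1(P)-\nu,\qquad U_2(\widetilde P)\ge c\,U_2(P')-\nu.\tag{6}$$

**An upper bound on its gains.** By (4), $D_g(y-\beta_g,\cdot)=D_g(y-\theta,\cdot)$. Completing the square in $x_g-\beta_g$ bounds the sum of the last two terms of (5) from above by $O(\varepsilon^2|y-\theta|^2/s)$. Moreover, $E_1[r_1]=0$ gives
$$|u_1(y)-u_1'(y)|=O(\varepsilon|y-\theta|+\varepsilon|y-\theta|^2).$$
Using $|y-\theta|\le\delta+|y-\theta|^2/\delta$, we obtain for both groups
$$\widetilde u_g/c\le u_g'(y)+O\big(\varepsilon\delta+(\varepsilon/\delta)|y-\theta|^2\big).\tag{7}$$

**A comparison point.** Let $\zeta(t)$ be the Pareto optimal point of $P'$ with weights $(t,1-t)$. For $0<t<1$, differentiating its defining equation gives, in matrix notation,
$$\frac{d}{dt}u_1'(\zeta(t))=\frac{2}{1-t}\,n^\top\big(t\Sigma_1'+(1-t)\Sigma_2'\big)^{-1}n>0,\qquad n=\Sigma_1'(\beta_1-\zeta(t)).$$
The value of $t$ at which $\zeta(t)=\theta$ stays in a compact subset of $(0,1)$ as $P'$ ranges over $K$. So for large $C$ there is a $t$, bounded away from $0$, such that $\zeta=\zeta(t)$ satisfies $u_1'(\zeta)=k-\delta$ and $|\zeta-\theta|=O(\delta)$.

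Evaluate (7) at $\phi(\widetilde P)$ and average with weights $(t,1-t)$. The error term is $O(\varepsilon\delta+C^{-1}|y-\zeta|^2)$. For large $C$, its second part is absorbed by the negative quadratic term in (2), applied at $\zeta$. With (6), this yields
$$tU_1(P)+(1-t)U_2(P')\le t(k-\delta)+(1-t)u_2'(\zeta)+O(\varepsilon\delta+\nu).$$
If $U_1(P')\le k-\delta=u_1'(\zeta)$, then (PO) gives $U_2(P')\ge u_2'(\zeta)$. Hence $U_1(P)\le k-\delta+O(\varepsilon\delta+\nu)$. ∎

**Proof of Proposition 3.3.** Restrict $P$ to the span of $\theta=\theta_{\rm RI}(P)$, $\beta_1$ and $\beta_2$. This preserves $k$ and both $A_g$. By (IM$_\nu$), it suffices to prove the bound for the restriction.

We have $\rho_1(\theta)=\rho_2(\theta)$. Otherwise $\theta$ would locally, hence globally, maximize the smaller of the two, whose value would then be $1$. Genericity excludes $\theta=0$ and $\theta=\beta_1$, so $0<k<1$. By (SI) we may therefore assume $P\in\mathcal N$.

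Let $K$ be the path of Lemma A.1, let $\Lambda\ge1$ bound its length, and take $C$ from Lemma A.2. At the symmetric end, (SYM) gives $U_1=U_2$, and (PO) then gives $U_1\ge k$.

Suppose $U_1(P)\le k-\delta$ with $0<\delta\le1/C$. Put
$$b=e^{-2C\Lambda},\qquad N=\lceil 2C\Lambda/(b\delta)\rceil,\qquad \varepsilon=\Lambda/N,$$
and cut the path into $N$ pieces of length at most $\varepsilon$. Define $\delta_0=\delta$ and $\delta_{j+1}=(1-C\varepsilon)\delta_j-C\nu$. Then $\delta_j\ge b\delta-NC\nu$ for $j\le N$.

If $NC\nu\le b\delta/2$, then $C\varepsilon\le b\delta/2\le\delta_j\le1/C$ throughout. Applying Lemma A.2 at each step gives $U_1\le k-\delta_N<k$ at the symmetric end, a contradiction. Hence $NC\nu>b\delta/2$, and $N=O(1/\delta)$ gives $\delta^2=O(\nu)$.

For small $\nu$ this excludes $\delta=1/C$ and proves $U_1(P)\ge k-O(\sqrt\nu)$. The same argument for the mirror of $P$ bounds $U_2(P)$. ∎

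**Proof of Theorem 3.2.** The rule $\theta_{\rm RI}$ satisfies (SYM) and (SI), and uniqueness of the maximizer gives (PO). It equalizes $\rho_1$ and $\rho_2$ as above, so its gains are $kA_g$ with $k\ge0$. If a subspace contains $\beta_2$, its quantities satisfy $A_2'=A_2$ and $A_1'\le A_1$. Then $kA_1<k'A_1'$ would imply $k<k'$. Both groups would be worse off in the larger class, contradicting (PO). This proves (IM).

Conversely, let $\phi$ satisfy the axioms. Proposition 3.3 with $\nu=0$ gives $\phi=\theta_{\rm RI}$ on generic problems.

For arbitrary $P\in\mathcal D_\kappa$, choose $I_\omega$ containing all ratios $\Sigma_2[v]/\Sigma_1[v]$, and distinct $\sigma,\sigma'\in I_\omega$. Define $P_\tau\in\mathcal D_\kappa$ on $V\oplus\mathbb R^2$ by the forms $\Sigma_1\oplus I$ and $\Sigma_2\oplus\mathrm{diag}(\sigma,\sigma')$, with optima $(\beta_1,\tau,\tau)$ and $(\beta_2,0,0)$.

For $\tau\neq0$ the optima differ, so $\theta_{\rm RI}(P_\tau)$ has positive weights $\lambda_1,\lambda_2$. Its last two coordinates, $\tau\lambda_1/(\lambda_1+\lambda_2\sigma)$ and $\tau\lambda_1/(\lambda_1+\lambda_2\sigma')$, are unequal. Thus $P_\tau$ is generic. Since $P_\tau|V=P$, (IM) gives
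$$U_1(P)\le k(P_\tau)(A_1+2\tau^2).$$

The maximizers lie in the fixed compact set where group 2's gain is nonnegative, and the objectives converge uniformly there as $\tau\to0$. So $k(P_\tau)\to k(P_0)=k(P)$, and $U_1(P)\le k(P)A_1$. Likewise $U_2(P)\le k(P)A_2$. By (PO) and (2), $\phi(P)=\theta_{\rm RI}(P)$. ∎

### A.3. Covariance Shift: $m>2$ Case

**Proof of Theorem 3.4.** Theorem 3.1 gives $\kappa_m\ge1$. For the upper bounds we follow Roth's idea of placing an asymmetric problem inside a symmetric one.

Let $z_1,\dots,z_m$ be the vertices of a regular polygon on the unit circle, with unit normals $z_g^\perp$. For $0<\eta<1$ and $L\ge1$, define a problem on $\mathbb R^2\oplus\mathbb R^m$ by $\beta_g=(z_g,0)$ and
$$\Sigma_g[(v,w)]=\langle z_g,v\rangle^2+L\langle z_g^\perp,v\rangle^2+|w|^2+2\eta w_g\langle z_g,v\rangle .$$
Its gains are $u_g=2\langle z_g,v\rangle+2\eta w_g-\Sigma_g[(v,w)]$.

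Suppose a rule satisfies (PO), (SYM) and (RM) on a domain containing this problem. By cyclic symmetry it selects $0$ on $\mathbb R^2$, and a point $(0,t\mathbf 1)$ on the whole space. (PO) forces $t=\eta/m$. For any nonzero $n\in\mathbb R^m$, (RM) then shows that the point $(v,tn)$ selected on $\mathbb R^2\oplus\mathbb Rn$ satisfies
$$0\le u_g(v,tn)\le\eta^2/m\qquad\text{for all }g.\tag{8}$$

**Four or more groups.** Take $L=1$ and let $\eta\to0$. The problem eventually lies in any given $\mathcal D_\kappa$ with $\kappa>1$. As $m\ge4$, there is a nonzero $\xi\in[-1,1]^m$ with $\sum_g\xi_g=0$ and $\sum_g\xi_gz_g=0$. Set $n=\mathbf 1+\eta\xi$ and $w=tn$.

Averaging the lower bounds in (8) gives $(1-\eta)(|v|^2+|w|^2)\le2\eta|w|$, so $|w|=O(\eta)$. The same bounds then give $\langle z_g,v\rangle\ge-O(\eta^2)$ for every $g$, so $|v|=O(\eta^2)$.

For fixed $v$, the gain $u_g$ is strictly concave in $t$ and peaks at $\eta n_g(1-\langle z_g,v\rangle)/|n|^2$. By (PO), $t$ lies between the smallest and largest peaks, so $t=(\eta/m)(1+O(\eta))$.

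The probability vector $p=(\mathbf 1+\xi)/m$ has $\sum_gp_gz_g=0$. Therefore
$$\sum_gp_gu_g=2\eta t\,\langle p,n\rangle-t^2|n|^2+O(\eta^4)=\frac{\eta^2}{m}\Big(1+\frac{2\eta|\xi|^2}{m}+O(\eta^2)\Big).$$
For small $\eta$ this contradicts (8).

**Three groups, large shift.** Take $\eta=1/2$ and $n=(2,1,1)$. The reflection exchanging groups 2 and 3 forces $v=yz_1$. On this plane,
$$u_1=2y-y^2+2t(1-y)-6t^2,\qquad u_2=u_3=-y-\tfrac{1+3L}{4}y^2+t\big(1+\tfrac y2\big)-6t^2 .$$
By (PO), group 1 receives at least its gain at the maximizer of $u_2$ on the plane. As $L\to\infty$, that maximizer tends to $(y,t)=(0,1/12)$, where $u_1=1/8$. This exceeds the bound $1/12$ in (8), so $\kappa_3<\infty$.

**Three groups, small shift.** Let $\kappa=2/\sqrt3$, and normalize every problem to $A_g=1$. Its *core* is its restriction to $W=\mathrm{span}\{\beta_1,\beta_2,\beta_3\}$. Problems compared in (RM) have the same core.

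Consider the permutations of the gain functions induced by linear automorphisms of $W$. If they include no 3-cycle, they fix some group. Choose such a group for one representative of each class of cores under isomorphism and relabeling, carry the choice to the rest of the class, and select that group's optimum. If they include a 3-cycle, select $\theta_{\rm RI}$.

This rule satisfies (PO) and (SYM). It also satisfies (RM), provided $\theta_{\rm RI}$ equalizes all three $\rho_g$ in the second case. We verify this.

Let $T$ induce the 3-cycle. Then $T^3=I$, so the three forms have equal determinants on $W$. Each ratio $\Sigma_h[v]/\Sigma_g[v]$ therefore takes the value $1$, and lies in $(1/\kappa,\kappa)$ on all of $V$. The average form $\bar\Sigma$ is $T$-invariant on $W$, so under $\bar\Sigma$ the optima form an equilateral triangle, with squared side $a$. The case $a=0$ is trivial.

Suppose $a>0$ and, say, $\rho_1(\theta_{\rm RI})>k$. By concavity $\theta_{\rm RI}$ maximizes $\min(\rho_2,\rho_3)$. Comparison with $(\beta_2+\beta_3)/2$ gives $1-k<\kappa a/4$. But some vertex has $\bar\Sigma[\theta_{\rm RI}-\beta_g]\ge a/3$, so $1-k>a/(3\kappa)$. Together these give $\kappa^2>4/3$, a contradiction. ∎

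### A.4. Comparison with the Nash Solution

**Proof of Theorem 3.5.** Existence uses a fixed point in the weights, in the manner of Negishi (1960). Uniqueness uses a monotonicity argument like that of Rosen (1965).

Assume the baseline is not Pareto optimal. The Pareto optimal point $\theta(\lambda)$ with weights $\lambda$ is then nonzero and continuous in $\lambda$. Since $\psi_g(\theta)=2\Sigma_g(\beta_g-\theta,\theta)+(1+\gamma)\Sigma_g[\theta]$,
$$S(\lambda):=\sum_g\lambda_g\psi_g(\theta(\lambda))=(1+\gamma)\sum_g\lambda_g\Sigma_g[\theta(\lambda)]>0.\tag{9}$$

**Existence.** The sets $F_g=\{\lambda:\lambda_g\psi_g(\theta(\lambda))\ge S(\lambda)/m\}$ are closed. Each face of the simplex is covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma, such a family has a common point. There $\lambda_g\psi_g=S/m>0$ for all $g$, which gives (1).

**Uniqueness.** By (9) with weights proportional to $1/\psi_g$, every solution satisfies
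$$\sum_g\Sigma_g[\theta]/\psi_g(\theta)=m/(1+\gamma).\tag{10}$$
It therefore lies in the set where $\psi_g>0$ and $\Sigma_g[\theta]\le2m\psi_g(\theta)$ for all $g$. This set is convex, because each $\psi_g$ is concave.

Along a segment $\theta_t=\theta+tv$ in this set, with $v\ne0$, put $a_g=\Sigma_g(\beta_g-\theta_t,v)$ and $b_g=\Sigma_g(\theta_t,v)$. Completing the square and applying Cauchy–Schwarz,
$$-\psi_g^2\,\frac{d}{dt}\frac{a_g}{\psi_g}=\psi_g\Sigma_g[v]+2a_g(a_g+\gamma b_g)\ge\psi_g\Sigma_g[v]-\tfrac12\gamma^2b_g^2\ge(1-m\gamma^2)\,\psi_g\Sigma_g[v]>0 .$$
So $\sum_ga_g/\psi_g$ is strictly decreasing and cannot vanish at both ends of the segment.

**Axioms.** (PO), (SYM) and (SI) are immediate from the definition. At a solution of (1), identity (10) gives $\gamma\Sigma_g[\theta]<\psi_g(\theta)$, so every gain is positive and the rule does no harm.

If a subspace contains this solution, the baseline is not Pareto optimal there either, and the solution satisfies the restricted equation. If instead the baseline is Pareto optimal, it remains so in every subspace. Hence (IIA) holds.

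**Distinctness.** Take $V=\mathbb R$, $\Sigma_g=1$, $\beta_1=1$ and $\beta_2=\dots=\beta_m=2$. Equation (1) says that $1<\theta<2$ and
$$\frac{\theta-1}{(m-1)(2-\theta)}=\frac{\psi_1}{\psi_2}=1-\frac{2}{4-(1-\gamma)\theta}.$$
For fixed $\theta$ the right-hand side is strictly increasing in $\gamma$. Different values of $\gamma$ therefore select different predictors. ∎
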